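\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bc}{\mathbf{c}}
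\newcommand{\urow}{u_{\mathrm{row}}}
\newcommand{\ucol}{u_{\mathrm{col}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bias}{bias}

\title{Learning Multivariate Distributions From Untrusted Batches:\\ A Tight Quadratic Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, and Moitra \cite{CLM20b} showed that an $s$-piecewise polynomial distribution on the line can be learned in polynomial time from $\widetilde O(s^2/\epsilon^2)$ batches, an $\epsilon$-fraction of which are adversarial. They asked whether efficient algorithms can match the information-theoretic bound, which is linear in $s$. Jain and Orlitsky \cite{JO21} proved that on the line they can, up to logarithmic factors.

We show that in every higher fixed dimension the right exponent is $2$. We give a polynomial-time algorithm that learns multivariate piecewise polynomials from $\widetilde O(s^2/\epsilon^2)$ batches. Under the hypergraph planted clique conjecture, we prove that efficient algorithms need $s^{2-o(1)}/\epsilon^2$ batches, already for piecewise constant distributions in the plane, although $\widetilde O(s/\epsilon^2)$ suffice with unlimited time. For large batches, our bounds match along the whole tradeoff between error and number of batches. The ordinary planted clique conjecture gives a lower bound of $s^{2D/(D+1)-o(1)}$ in dimension $D$.
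\end{abstract}

\section{Introduction}

We study the computational cost of \emph{learning structured distributions from untrusted batches}. In this model, due to Qiao and Valiant \cite{QV18}, each of $N$ users submits $k$ points from a domain $\Omega$ of size $n$. An honest user samples independently from some distribution within distance $\omega$ of an unknown $\mu$. Up to $\epsilon N$ users are controlled by an adversary. We would like to estimate $\mu$ in total variation distance, with three guarantees at once:
\begin{description}[itemsep=0pt]
\item[Small error] The error should be close to $\omega+\epsilon/\sqrt k$, which is unavoidable \cite{QV18}.
\item[Polynomial time] The algorithm should be efficient in $n$, $N$, and $k$.
\item[Few batches] $N$ should be governed by the number of parameters of $\mu$, and not by $n$.
\end{description}

In the two central cases studied so far, all three can be had up to logarithmic factors. For arbitrary $\mu$, Jain and Orlitsky \cite{JO20a} obtain error $O(\omega+\epsilon\sqrt{\log(1/\epsilon)/k})$ efficiently from $\widetilde O(n/\epsilon^2)$ batches. For $\mu$ close to a polynomial of fixed degree on each of $s$ intervals, Chen, Li, and Moitra \cite{CLM20b} obtain the same error from $\widetilde O(s^2/\epsilon^2)$ batches. They asked whether the dependence on $s$ can be made linear, and Jain and Orlitsky \cite{JO21} showed that it can. On the line, then, robustness costs essentially no extra data, even for efficient algorithms.

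These structured algorithms rely on the ordering of the line. Suppose instead that $\Omega\subset\R^D$ and that the $s$ pieces are triangles, simplices, or boxes. With unlimited time, $\widetilde O(s/\epsilon^2)$ batches still suffice \cite{JO20b}. The efficient algorithms can be applied by reading a grid one row at a time, but on a square grid this creates up to $s\sqrt n$ intervals. Can efficient algorithms still exploit the structure fully? We show that they can exploit it at a quadratic price, and that this price must be paid.

\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Lemma~\ref{lem:dict}]\label{thm:upper_informal}
Fix $D$ and $d$. Let $\mu$ be a distribution on $n$ points of $\R^D$ that is $\eta$-close to an $s$-piecewise degree-$d$ polynomial. Given $N$ $\epsilon$-corrupted batches of size $k$, a polynomial-time algorithm estimates $\mu$ to within
\begin{equation}\label{eq:rate}
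O\left(\eta+\omega+\frac{\epsilon\sqrt{\log 1/\epsilon}}{\sqrt k}\right)+\widetilde O\left(\sqrt{\frac{s}{Nk}}+\sqrt{\frac{\epsilon}{k}}\cdot\Big(\frac{s^2}{N}\Big)^{1/4}\right).
\end{equation}
In particular, the first term dominates once $N=\widetilde O(s^2/\epsilon^2)$.
\end{theorem}

The term $\sqrt{s/(Nk)}$ is the ordinary sampling error for a distribution on $s$ points. The last term of \eqref{eq:rate} has no information-theoretic counterpart. Our main result is that efficient algorithms cannot avoid it.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:lower_informal}
Assume the hypergraph planted clique conjecture. For $N\gg1/\epsilon^2$ and $k\gg s^2$, every polynomial-time algorithm for $s$-piecewise constant distributions on a planar grid has error at least
\[
s^{-o(1)}\sqrt{\frac{\epsilon}{k}}\cdot\Big(\frac{s^2}{N}\Big)^{1/4}
\]
in excess of $O(\eta)$. In particular, error $O(\eta+\epsilon\sqrt{\log(1/\epsilon)/k})$ requires $s^{2-o(1)}/\epsilon^2$ batches.
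\end{theorem}

The condition on $N$ is the natural one, since for $N\le1/\epsilon^2$ the last term of \eqref{eq:rate} is below the sampling error. The number of batches needed is therefore as follows, up to factors of $s^{o(1)}$ and logarithms.
\begin{center}
\begin{tabular}{l|cc}
& unlimited time & polynomial time\\ \hline
$D=1$ & $s/\epsilon^2$ \cite{JO20b} & $s/\epsilon^2$ \cite{JO21}\\
every fixed $D\ge2$ & $s/\epsilon^2$ \cite{JO20b} & $s^2/\epsilon^2$ (this work)
\end{tabular}
\end{center}
The hard grid has only $n=s^{2+o(1)}$ points. On it, an efficient algorithm needs essentially as many batches as it would for a completely \emph{unstructured} distribution, although $\mu$ has only about $\sqrt n$ pieces. The difficulty comes from the corruptions, as the last term of \eqref{eq:rate} vanishes at $\epsilon=0$.

Hypergraphs are needed only to make the exponent tight in the plane. From the ordinary planted clique conjecture we get exponent $2D/(D+1)$, which exceeds $1$ for $D\ge2$ and tends to $2$ (Theorem~\ref{thm:pc}). We leave open the lower bound for batches of size $k\ll s^2$, and we do not try to remove the factor $\sqrt{\log1/\epsilon}$.

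\subsection{High-Level Argument}

For this overview, take $\omega=\eta=0$.

\paragraph{Learning via Comparisons}
The usual route to a total variation guarantee is to control every set on which one candidate distribution exceeds another. On the line such a set has $O(s)$ intervals. In the plane, two partitions into $s$ pieces can overlay into $s^2$ regions, and a relaxation that squares the number of regions would need $s^4$ batches.

We compare $\mu$ only with a \emph{known} guess $h$. However complicated $h$ is, the set $\{\mu>h\}$ is a disjoint union of $s$ sets $\{g>h\}$, where $g$ ranges over polynomially many candidate pieces. We robustly estimate the masses of all such unions with an unrounded semidefinite program in the spirit of \cite{CLM20b}. A linear program then tells us, at all points $a$ simultaneously, whether $\mu(a)>h(a)$. It makes mistakes, but their total weight, measured by $|\mu(a)-h(a)|$, is small. So we can run an error-tolerant binary search at every point in parallel.

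\paragraph{Reusing the Batches}
The guesses depend on the data. Fresh batches would not restore independence, because the adversary sees all honest batches and can leak them through its own. We therefore compress each round's answers to $\widetilde O(s)$ bits, and prove concentration strong enough for a union bound over all guesses that can arise.

\paragraph{Hiding a Clique Among Non-Crossing Lines}
Attach to each line in an $s\times s$ grid the function that is $+1$ just below it and $-1$ just above it. There are about $s^2$ such functions, and they are nearly orthogonal. A sum of $s$ of them thus behaves like an $s$-sparse vector in dimension $s^2$, a regime in which robust mean estimation is hard \cite{DKS17,BB20}. But $s$ generic lines cut the plane into $s^2$ pieces, which makes the resulting bound trivial. We need lines that \emph{never cross} and yet have unpredictable slopes.

We write slopes and intercepts with $\ell$ digits each, and let the $j$-th digit of the slope be a secret function of the $j$-th digit of the intercept. Lines with nearby intercepts then have nearby slopes, so they do not cross. The indicator vector of this family of lines is a tensor product of $\ell$ sparse vectors, which is exactly the signal that a clique leaves in the adjacency tensor of a hypergraph.

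\paragraph{Putting Everything Together}
The remaining modes of the adjacency tensor index the users. A random circulant matrix spreads the signal so that most users receive exactly the same small perturbation, while at most an $\epsilon$-fraction receive something else. Rejection sampling then converts each user's share of the tensor into $k$ independent points of the grid.

\subsection{Related Work}

The structured version of the untrusted batches problem was introduced in \cite{CLM20a}, and the works closest to our algorithm are \cite{CLM20b,JO20b,JO21}. The unstructured problem has more recently been used in person-level privacy \cite{KMMMU26}. We know of no earlier computational lower bound for learning distributions in this model. For efficient density estimation without batches, see \cite{ADLS17} on the line and \cite{DLS18} for axis-aligned histograms.

Our algorithm borrows the variance correction of \cite{JO20a}, the observation of \cite{CLM20b} that the relaxation need not be rounded, and convex programming over weights from \cite{DKKLMS16}. A related $L_1$ relaxation gives the quadratic bound for robust sparse mean estimation \cite{BDLS17}. The search rule is Horstein's probabilistic bisection \cite{Hor63}, the compression step is Maurey's sampling argument \cite{Pis81}, and controlling adaptivity through description length goes back at least to \cite{DFHPRR15}.

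The work closest to our lower bound is that of Brennan and Bresler \cite{BB20}, who derive the analogous tradeoff for robust sparse Gaussian mean estimation from partite variants of planted clique. We use their method of making the input Gaussian \cite{MW15,BBH18} and then applying a linear contraction. What is new is that the hard instance fits into two dimensions with only $s^{1+o(1)}$ pieces for $s$ hidden coordinates. Our families of lines are modeled on the sticky Kakeya sets of \cite{BK08}, and the functions attached to them are crude ridgelets \cite{Don00}.

\paragraph{Roadmap}
Section~\ref{sec:prelims} contains definitions and tools, and Section~\ref{sec:sdp} introduces the relaxation. We prove Theorem~\ref{thm:upper_informal} in Section~\ref{sec:main} and Theorem~\ref{thm:lower_informal} in Section~\ref{sec:lower}. Appendices~\ref{app:conc} and~\ref{app:norm} supply one deferred estimate for each.

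\section{Technical Preliminaries}\label{sec:prelims}

\subsection{Notation}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Functions and distributions on $\Omega$ are vectors in $\R^\Omega$. Inequalities between vectors are entrywise. We measure distances in $L_1$, which is twice total variation.
\item For a matrix, $\norm{\cdot}$ is the operator norm. For $\Sigma\succeq0$, let $\norm{v}_\Sigma=(v^\top\Sigma v)^{1/2}$.
\item For a distribution $\nu$, let $b_\nu(\Sigma)=\E_{a\sim\nu}\norm{e_a-\nu}_\Sigma^2=\ip{\nu,\diag\Sigma}-\nu^\top\Sigma\nu$.
\item $\widetilde O(\cdot)$ hides factors polylogarithmic in the parameters, and $x_+=\max(x,0)$.
\end{itemize}

\subsection{The Generative Model}

\begin{definition}
An \emph{$\epsilon$-corrupted, $\omega$-diverse set of $N$ batches of size $k$ from $\mu$} arises as follows. At least $(1-\epsilon)N$ distributions $\mu_i$ with $\norm{\mu_i-\mu}_1\le\omega$ are fixed, and $k$ independent samples are drawn from each. After seeing these honest batches, an adversary adds arbitrary batches to bring the total to $N$, and reorders them all.
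\end{definition}

Let $X_i$ be the empirical distribution of batch $i$, and let $\bar X=\frac1N\sum_iX_i$. We write $G$ for the set of honest batches, $\avg$ for the average over $i\in G$, and $\bar X_G=\avg X_i$.

\subsection{Elementary Facts}

Besides the inequalities of Hoeffding and McDiarmid, we use the following.

\begin{fact}\label{fact:chernoff}
Let $S$ be a sum of independent Bernoulli variables, with $\E S=m$. Then $\Pr[S\ge m+x]\le e^{-x^2/(2m+x)}$ and $\Pr[S\le m-x]\le e^{-x^2/(2m)}$. Consequently, for all $t>0$,
\[
\Pr\big[(S-m)^2>2t(S+m)\big]\le2e^{-t}.
\]
\end{fact}
\begin{proof}
The first two are Chernoff bounds. For $S=m+x$ with $x\geq 0$, the ratio $(S-m)^2/(S+m)$ is $x^2/(2m+x)$, which increases with $x$. For $S<m$, use $S+m\ge m$.
\end{proof}

\begin{fact}\label{fact:lowertail}
For independent $V_i\ge0$, we have $\Pr[\sum_i(\E V_i-V_i)\ge t]\le\exp(-t^2/(2\sum_i\E V_i^2))$.
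\end{fact}
\begin{proof}
Apply the exponential moment method with $e^{-x}\le1-x+x^2/2$ for $x\ge0$.
\end{proof}

\begin{fact}[{\cite[Theorem 6.7]{BLM13}}]\label{fact:onesided}
Let $F$ be a function of independent variables, and let $F_j$ be its infimum over the $j$-th variable with the others held fixed. If $\sum_j(F-F_j)^2\le v$ always, then $\Pr[F>\E F+t]\le e^{-t^2/(2v)}$.
\end{fact}

\begin{fact}[Matrix Chernoff bound \cite{Tro12}]\label{fact:matrix}
Let $S$ be a sum of independent psd $n\times n$ matrices of norm at most $B$. For $t\ge2e\norm{\E S}$, we have $\Pr[\norm S\ge t]\le n2^{-t/B}$.
\end{fact}

\subsection{Piecewise Distributions and Dictionaries}

\begin{definition}
Let $\Omega\subset\mathbb Q^D$. A \emph{cell} is the intersection of $\Omega$ with at most $2D$ open or closed halfspaces; this includes simplices and boxes. We call $\mu$ \emph{$(\eta,s)$-piecewise degree-$d$} if there are a distribution $\mu'$ with $\norm{\mu-\mu'}_1\le\eta$ and a partition of $\Omega$ into at most $s$ cells, on each of which $\mu'$ agrees with a polynomial of degree at most $d$.
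\end{definition}

Our algorithm uses no geometry, and works in the following more general setting.

\begin{definition}
A \emph{dictionary} is an explicit set $\calD\subset[0,1]^\Omega$ of $M$ rational vectors, including $0$. We call $\mu$ \emph{$(\eta,s)$-piecewise over $\calD$} if $\norm{\mu-\mu^*}_1\le\eta$, where $\mu^*$ is a sum of at most $s$ elements of $\calD$ with disjoint supports. We may assume $1\le s\le n$.
\end{definition}

\begin{lemma}\label{lem:dict}
Fix $D$ and $d$. In polynomial time one can build a dictionary of size $(2nNk)^{O(1)}$ over which every $(\eta,s)$-piecewise degree-$d$ distribution is $(\eta+\frac1{Nk},s)$-piecewise.
\end{lemma}
\begin{proof}
Halfspaces cut out $O(n^{D+1})$ subsets of $\Omega$, which can be listed by adding one point at a time and solving linear programs. So we can list all cells. On a nonempty cell $C$, polynomials of degree at most $d$ form a space of dimension $r=O(1)$. By exhaustive search, pick $r$ points of $C$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the associated Lagrange basis functions are bounded by $1$ on $C$.

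Take every function in the space whose values at these points lie in $[0,1]$ and are multiples of $1/(rnNk)$. Clip it to $[0,1]$, extend it by zero outside $C$, and add it to $\calD$. Any piece of $\mu'$ is within $1/(nNk)$ of one of these functions at every point of its cell.
\end{proof}

\subsection{Planted Cliques}

Let $\mathcal G_p(v)$ be the random $p$-uniform hypergraph on $v$ vertices that contains each hyperedge independently with probability $1/2$. Let $\mathcal G_p(v,K)$ be the same, with all hyperedges added inside a uniformly random set of $K$ vertices.

\begin{conjecture}[Hypergraph planted clique {\cite{ZX18}, \cite[Conjecture 1]{LZ20}}]\label{conj}
Fix $p\ge2$ and $\gamma>0$, and let $K\le v^{1/2-\gamma}$. For every randomized polynomial-time test between $\mathcal G_p(v)$ and $\mathcal G_p(v,K)$, the two error probabilities sum to more than $1/2$ for all large $v$.
\end{conjecture}

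The case $p=2$ is the planted clique conjecture; see \cite{LZ20} for evidence when $p>2$. In the \emph{partite} version \cite{BB20}, the vertices are split into $K$ known equal parts, and the clique has one uniformly random vertex in each.

\section{SDP for Testing Against a Guess}\label{sec:sdp}

Fix a guess $h\in[0,1]^\Omega$. For $g\in\calD$, let $\phi_g\in\{0,1\}^\Omega$ be the indicator of $\{a:g(a)>h(a)\}$. Note that $\phi_0=0$.

\begin{definition}
Let $\calP_h$ be the set of vectors $f=\sum_gx_g\phi_g$ with $x\ge0$, $\sum_gx_g\le s$, and $f\le\one$. Let $\calK_h$ be the set of matrices $\Sigma=\sum_{g,g'}x_{gg'}\phi_g\phi_{g'}^\top$ such that
\begin{enumerate}[itemsep=0pt]
\item the matrix $(x_{gg'})$ is symmetric, psd, and entrywise nonnegative;
\item $\sum_{g,g'}x_{gg'}\le s^2$;
\item every entry of $\Sigma$ is at most $1$.
\end{enumerate}
\end{definition}

\begin{fact}\label{fact:K}
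The indicator $f^*$ of $\{\mu^*>h\}$ lies in $\calP_h$, and $ff^\top\in\calK_h$ for all $f\in\calP_h$. For $\Sigma\in\calK_h$, any vector $v$, and distributions $\nu,\nu'$,
\[
\norm v_\Sigma\le\norm v_1,\qquad 0\le b_\nu(\Sigma)\le1,\qquad|b_\nu(\Sigma)-b_{\nu'}(\Sigma)|\le3\norm{\nu-\nu'}_1.
\]
\end{fact}
\begin{proof}
If $\mu^*=\sum_jg_j$ with disjoint supports, then $f^*=\sum_j\phi_{g_j}$ because $h\ge0$. For $ff^\top$, take $x_{gg'}=x_gx_{g'}$. The rest holds because $\Sigma$ is psd with entries in $[0,1]$, and
\begin{equation}\label{eq:bdiff}
b_\nu(\Sigma)-b_{\nu'}(\Sigma)=\ip{\nu-\nu',\diag\Sigma}-(\nu-\nu')^\top\Sigma(\nu+\nu').
\end{equation}
\end{proof}

Let $\calW=\{w\in[0,1]^N:\sum_i(1-w_i)\le\epsilon N\}$. We measure the excess variance of weights $w\in\calW$ by
\begin{equation}\label{eq:Gamma}
\Gamma_h(w)=\max_{\Sigma\in\calK_h}\bigg\{\frac{k}{2N^2}\sum_{i,j=1}^N(w_i+w_j-1)_+\norm{X_i-X_j}_\Sigma^2-b_{\bar X}(\Sigma)\bigg\}.
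\end{equation}
Using pairwise differences makes $\Gamma_h$ convex in $w$. The maximum is a semidefinite program in $(x_{gg'})$. Its feasible region is bounded and contains a ball of radius $1/\mathrm{poly}(M)$ about $(I+\one\one^\top)/(4M^2)$. Hence the ellipsoid method \cite{GLS88} evaluates $\Gamma_h$, and minimizes it over $\calW$, to any desired accuracy in polynomial time.

We also need short descriptions of the elements of $\calP_h$. Let $\delta\in(0,1)$ be the allowed failure probability, and put
\[
L=\ln(100\,nMNk/\delta),\qquad R=\lceil108\,sL\rceil.
\]
To \emph{sparsify} $f=\sum_gx_g\phi_g\in\calP_h$, increase $x_0$ until $\sum_gx_g=s$, draw $g_1,\dots,g_R$ independently with probabilities $x_g/s$, and return $\tilde f=\frac sR\sum_j\phi_{g_j}$. Define the finite set
\[
\calF_h=\Big\{f=\frac{s}{2R}\sum_{j=1}^R\phi_{g_j}\ :\ g_1,\dots,g_R\in\calD,\ f\le\one\Big\}\subseteq\calP_h,\qquad|\calF_h|\le M^R.
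\]

\begin{lemma}\label{lem:sparse}
With probability at least $1-2ne^{-3L}$, we have $\norm{\tilde f-f}_\infty\le1/4$. Moreover, for any distribution $\nu$,
\[
\max_{f\in\calP_h}|\ip{\nu-\mu,f}|\le2\max_{f\in\calF_h}|\ip{\nu-\mu,f}|+\frac1{Nk}.
\]
\end{lemma}
\begin{proof}
Each $\frac Rs\tilde f(a)$ is binomial with mean $\frac Rsf(a)\le\frac Rs$. By Fact~\ref{fact:chernoff}, it deviates by more than $\frac R{4s}$ with probability at most $2e^{-R/(36s)}\le2e^{-3L}$. This gives the first claim. When $\norm{\tilde f-f}_\infty\le1/4$ we have $\tilde f/2\in\calF_h$, and in all cases $|\ip{\nu-\mu,\tilde f}|\le s\le n$. The second claim now follows from $f=\E\tilde f$.
\end{proof}

\section{Learning Algorithm and Analysis}\label{sec:main}

Together with Lemma~\ref{lem:dict}, the following theorem implies Theorem~\ref{thm:upper_informal}. All implied constants in this section are absolute.

\begin{theorem}\label{thm:main}
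Let $\mu$ be $(\eta,s)$-piecewise over a dictionary of size $M$, and let $0\le\epsilon\le1/20$. Given an $\epsilon$-corrupted, $\omega$-diverse set of $N$ batches of size $k$ from $\mu$, the polynomial-time algorithm {\sc LearnByComparison} outputs a distribution $\hat\mu$ such that, with probability at least $1-\delta$, we have $\norm{\hat\mu-\mu}_1=O(\eta+\alpha)$, where
\[
\alpha=\omega+\frac1{\sqrt k}\left(\epsilon\sqrt{\ln1/\epsilon}+\Big(\frac{sL^3}N\Big)^{1/2}+\sqrt\epsilon\,\Big(\frac{s^2L^3}N\Big)^{1/4}\right).
\]
The algorithm does not need to know $\eta$ or $\omega$.
\end{theorem}

The output $\hat\mu$ need not itself have $s$ pieces. We first analyze the search performed at a single point, then state the algorithm and the condition it needs, and finally prove correctness under that condition.

\subsection{Univariate Search}

The procedure {\sc 1DSearch} looks for a number $z\in[0,1]$ using an odd number $T$ of comparisons. It keeps a probability density $\pi_t$ on $[0,1]$, with $\pi_1$ uniform. In round $t$ it queries the median $h_t$ of $\pi_t$ and receives the answer ``up'' or ``down.'' It multiplies the density by $3/2$ on the indicated side of $h_t$ and by $1/2$ on the other side. Its output $\hat z$ is the median of $h_1,\dots,h_T$. Each update composes the distribution function with one of two fixed piecewise linear maps, so $h_t$ is a rational number with $O(t)$ bits.

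An answer is \emph{wrong} if it is ``up'' while $z<h_t$, or ``down'' while $z>h_t$. We will have no bound on the number of wrong answers, but the error is controlled by their average size.

\begin{lemma}\label{lem:search}
For every $z\in[0,1]$ and every sequence of answers,
\[
|\hat z-z|\le\frac{20}T\sum_{t\text{ wrong}}|h_t-z|+2(T+1)e^{-T/20}.
\]
\end{lemma}
\begin{proof}
By symmetry assume $\rho=\hat z-z>0$. There is an open interval $I\subseteq(z+\rho/2,z+\rho)$ of length at least $\rho/(2T+2)$ that contains no query. Let $I^+=[\inf I,1]$, and follow the ratio $\pi_t(I)/\pi_t(I^+)$. It starts at no less than $|I|$ and never exceeds $1$.

A query below $I$ leaves the ratio unchanged. At least $T/2$ queries lie above $I$. If such a query is answered ``down,'' the masses of $I$ and of $[0,1]\setminus I^+$ are both multiplied by $3/2$, so the ratio is multiplied by at least $3/2$. If it is answered ``up,'' the ratio is multiplied by at least $1/3$, and the answer is wrong with $|h_t-z|\ge\rho/2$.

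If the second case occurs at least $T/10$ times, then $\rho$ is at most the first term of the bound. Otherwise $1\ge|I|(3/2)^{T/2}(2/9)^{T/10}\ge|I|e^{T/20}$, so $\rho$ is at most the second term.
\end{proof}

\subsection{Algorithm Specification}

\begin{algo}[{\sc RobustMean}$(h)$]
Find $w\in\calW$ that minimizes $\Gamma_h$ to within $1/N$. Output the average of the $X_i$ over $S=\{i:w_i\ge3/4\}$.
\end{algo}

\begin{algo}[{\sc LearnByComparison}]
Let $T$ be an odd integer in $[40L,40L+2]$. Start one copy of {\sc 1DSearch} for every $a\in\Omega$. For $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item Let $h_t\in[0,1]^\Omega$ be the vector of current queries, and let $\nu_t=\text{\sc RobustMean}(h_t)$.
\item By linear programming, find $f_t\in\calP_{h_t}$ that maximizes $\ip{\nu_t-h_t,f_t}$.
\item Sparsify $f_t$ to get $\tilde f_t$.
\item Answer ``up'' to copy $a$ if $\tilde f_t(a)\ge1/2$, and ``down'' otherwise.
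\end{enumerate}
Let $\hat h$ be the vector of outputs of the copies. Output $\hat\mu=\hat h/\norm{\hat h}_1$.
\end{algo}

The guess $h_t$ is determined by the $R(t-1)$ dictionary elements drawn in earlier rounds. So every guess belongs to a set $\calH$ that \emph{does not depend on the data}, with $|\calH|\le TM^{R(T-1)}$.

\subsection{Deterministic Condition}

Put $Y_i=\sqrt k(X_i-\mu)$ and
\[
\bar\omega=\sqrt k\,\omega,\qquad\tau_1=\sqrt{\frac{sL^3}N},\qquad\tau_2=\sqrt{\frac{s^2L^3}N},\qquad\Xi=\epsilon\ln\frac1\epsilon+\tau_2+\tau_1^2+\bar\omega+\bar\omega^2.
\]
Each of $\epsilon$, $1/N$, and $\tau_1$ is at most $\Xi$. Since $\sqrt{\epsilon\bar\omega}\le\epsilon+\bar\omega$, we also have
\begin{equation}\label{eq:alpha}
\tau_1+\bar\omega+\sqrt{\epsilon\Xi}=O(\sqrt k\,\alpha).
\end{equation}

\begin{definition}\label{def:regular}
The honest batches are \emph{regular at $h$} if the following hold.
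\begin{enumerate}[label=(\Roman*)]
\item (Variance proxy) For all $\Sigma\in\calK_h$, $\ |b_{\bar X_G}(\Sigma)-b_\mu(\Sigma)|\le O(\Xi)$.
\item (Variance from above) For all $\Sigma\in\calK_h$, $\ \avg\norm{Y_i}_\Sigma^2\le b_\mu(\Sigma)+O(\Xi)$.
\item (Single tests) For all $f\in\calF_h$ and all $v\in[0,1]^G$ with $\sum_iv_i\le4\epsilon N$, the numbers $y_i=\ip{Y_i,f}$ satisfy
\[
|\avg y_i|\le O(\tau_1+\bar\omega),\qquad\avg y_i^2\ge b_\mu(ff^\top)-O(\Xi),\qquad\avg v_iy_i^2\le O(\Xi).
\]
\end{enumerate}
\end{definition}

\begin{lemma}[Regularity of honest batches]\label{lem:conc}
With probability at least $1-\delta/2$, the honest batches are regular at every $h\in\calH$.
\end{lemma}

We prove this in Appendix~\ref{app:conc}.

\subsection{Key Geometric Lemma}

\begin{lemma}\label{lem:key}
If the honest batches are regular at $h$, then $\nu=\text{\sc RobustMean}(h)$ satisfies $|\ip{\nu-\mu,f}|=O(\alpha)$ for all $f\in\calP_h$.
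\end{lemma}
\begin{proof}
Since $\norm{\bar X-\bar X_G}_1\le2\epsilon$, Condition (I) and Fact~\ref{fact:K} give $|b_{\bar X}-b_\mu|=O(\Xi)$ on $\calK_h$. The indicator of $G$ lies in $\calW$. For these weights, the first term in \eqref{eq:Gamma} is
\[
\frac1{2N^2}\sum_{i,j\in G}\norm{Y_i-Y_j}^2_\Sigma\le\avg\norm{Y_i}_\Sigma^2.
\]
By Condition (II), the weights $w$ found by the algorithm therefore satisfy $\Gamma_h(w)=O(\Xi)$.

By Lemma~\ref{lem:sparse}, it suffices to consider $f\in\calF_h$. Let $y_i=\ip{Y_i,f}$ for all $i\in[N]$, and write $b=b_\mu(ff^\top)$, $v_i=1-w_i$, and $w_{ij}=(1-v_i-v_j)_+$. Taking $\Sigma=ff^\top$ in \eqref{eq:Gamma} gives
\begin{equation}\label{eq:total}
\frac1{2N^2}\sum_{i,j=1}^Nw_{ij}(y_i-y_j)^2\le b+O(\Xi).
\end{equation}
The honest pairs account for almost all of this. Indeed, using $(y_i-y_j)^2\le2y_i^2+2y_j^2$,
\begin{align*}
\frac1{2N^2}\sum_{i,j\in G}w_{ij}(y_i-y_j)^2
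&\ge\frac1{2N^2}\sum_{i,j\in G}(y_i-y_j)^2-\frac1{N^2}\sum_{i,j\in G}v_i(y_i-y_j)^2\\
&\ge(1-\epsilon)^2\big(\avg y_i^2-(\avg y_i)^2\big)-2\avg v_iy_i^2-2\epsilon\avg y_i^2\\
&\ge(1-4\epsilon)\avg y_i^2-O(\Xi)\ \ge\ b-O(\Xi),
\end{align*}
where the last line uses Condition (III) and $b\le1$. So the other pairs contribute $O(\Xi)$ to \eqref{eq:total}.

At most $4\epsilon N$ indices lie outside $S$, so $|S\cap G|\ge3N/4$. Let $\bar y$ be the mean of the $y_i$ over $S\cap G$. As $w_{ij}\ge1/2$ on $S\times S$, the pairs in $S$ with exactly one honest member give
\[
O(\Xi)\ge\frac1{2N^2}\sum_{i\in S\setminus G}\sum_{j\in S\cap G}(y_i-y_j)^2\ge\frac3{8N}\sum_{i\in S\setminus G}(y_i-\bar y)^2.
\]
By Cauchy--Schwarz and $|S\setminus G|\le\epsilon N$,
\[
\big|\sqrt k\ip{\nu-\mu,f}-\bar y\big|=\frac1{|S|}\Big|\sum_{i\in S\setminus G}(y_i-\bar y)\Big|=O(\sqrt{\epsilon\Xi}).
\]
Finally, apply Condition (III) to the indicator of $G\setminus S$, and use Cauchy--Schwarz again:
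\[
|\bar y|\le\frac4{3N}\Big(\Big|\sum_{i\in G}y_i\Big|+\sum_{i\in G\setminus S}|y_i|\Big)=O\big(\tau_1+\bar\omega+\sqrt{\epsilon\Xi}\big).
\]
The lemma follows from \eqref{eq:alpha}.
\end{proof}

\subsection{Analyzing the Comparisons}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:sparse} and~\ref{lem:conc}, with probability at least $1-\delta/2-2nTe^{-3L}\ge1-\delta$, the honest batches are regular at every $h_t$ and $\norm{\tilde f_t-f_t}_\infty\le1/4$ in every round. Assume this, and regard copy $a$ of {\sc 1DSearch} as looking for $\mu^*(a)$.

Fix a round $t$, and let $f^*\in\calP_{h_t}$ be the indicator of $\{\mu^*>h_t\}$. As $0\le f_t\le\one$,
\begin{align*}
\sum_a|\mu^*(a)-h_t(a)|\cdot|f^*(a)-f_t(a)|&=\ip{\mu^*-h_t,f^*-f_t}\\
&\le\ip{\mu^*-\nu_t,f^*-f_t}\le\eta+O(\alpha).
\end{align*}
The first inequality is the optimality of $f_t$. The second uses $\norm{\mu^*-\mu}_1\le\eta$ and Lemma~\ref{lem:key}. If copy $a$ receives a wrong answer, then $|f^*(a)-f_t(a)|\ge1/4$. Hence
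\[
\sum_{a\text{ answered wrongly in round }t}|h_t(a)-\mu^*(a)|\le4\eta+O(\alpha).
\]
Summing Lemma~\ref{lem:search} over $a$ and exchanging the order of summation,
\[
\norm{\hat h-\mu^*}_1\le80\eta+O(\alpha)+2n(T+1)e^{-2L}.
\]
The last term is at most $1/(Nk)\le\alpha$. So $\norm{\hat h-\mu}_1=O(\eta+\alpha)$, and normalizing $\hat h$ at most doubles this distance.
\end{proof}

\section{Computational Lower Bounds}\label{sec:lower}

In this section $\omega=0$ and $d=0$. We say that a learner has \emph{excess error $\alpha$} if, for some constant $C$, it achieves $\norm{\hat\mu-\mu}_1\le C\eta+\alpha$ with probability at least $0.9$, for every $\eta$, every $(\eta,s)$-piecewise constant $\mu$, and every adversary. The learner is told $\Omega$, $s$, $\epsilon$, and $\eta$, and may output any vector.

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Fix constants $\gamma,\beta>0$, $\beta'\in[0,\beta/2)$, $\beta''>2$, and $\epsilon_0\in(0,1/20]$, and let
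\[
N=\lfloor s^\beta\rfloor,\qquad\epsilon=\epsilon_0s^{-\beta'},\qquad k=\lceil s^{\beta''}\rceil.
\]
No polynomial-time learner has excess error $s^{-\gamma}\sqrt{\epsilon/k}\,(s^2/N)^{1/4}$ for all large $s$ and all rectangular grids $\Omega\subset\Z^2$ with at most $s^{2+\gamma}$ points.
\end{theorem}

For small $\gamma$ and $\beta=2+2\beta'-8\gamma$, this says that $\Theta(s^{2-8\gamma}/\epsilon^2)$ batches do not even give excess error $o(s^\gamma\epsilon/\sqrt k)$. The theorem applies in every dimension $D\ge2$, since a planar grid is a subset of $\R^D$.

\begin{theorem}\label{thm:pc}
Assume Conjecture~\ref{conj} only for $p=2$. Fix $D\ge2$, $0<c<2D/(D+1)$, and $c'>0$. No polynomial-time learner for grids in $\Z^D$ has excess error $O(\epsilon\sqrt{\log(1/\epsilon)/k})$ using $N=\lceil s^c(\ln(nk)/\epsilon)^{c'}\rceil$ batches.
\end{theorem}

Under the partite version of the conjecture, our proofs give both theorems even for learners that only handle $\eta=0$. In all cases the corrupted batches are generated without looking at the honest samples. Below, asymptotic notation refers to $m\to\infty$ and may depend on the fixed constants.

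\subsection{Designs}

We first isolate what the reduction needs from the geometry. In this section $[m]=\{0,\dots,m-1\}$.

\begin{definition}\label{def:design}
An \emph{$(\ell,m,q)$-design on $\Omega$ with $s$ pieces} is a matrix $\Psi$ with columns $\psi_{\bi,\bc}\in\{0,\pm1\}^\Omega$, indexed by $\bi\in[m]^\ell$ and $\bc\in[q]^\ell$, such that for some $B\ge1$:
\begin{enumerate}[label=(D\arabic*),itemsep=0pt]
\item Every column sums to zero and has exactly $B$ nonzero entries.
\item $\norm\Psi\le\sqrt B\ln^2m$.
\item Take any sets $I_j\subseteq[m]$ and maps $c_j:I_j\to[q]$ for $j=1,\dots,\ell$, and let $\bc(\bi)=(c_1(i_1),\dots,c_\ell(i_\ell))$. The columns $\psi_{\bi,\bc(\bi)}$ with $\bi\in I_1\times\dots\times I_\ell$ have disjoint supports, and their sum is constant on each part of a partition of $\Omega$ into at most $s$ cells.
\end{enumerate}
The \emph{density} of the design is $\varrho=m^\ell B/n$. By (D3), $\varrho\le1$.
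\end{definition}

\subsection{From Cliques to Batches}

\begin{lemma}\label{lem:reduction}
Fix integers $\ell,r\ge1$, and assume Conjecture~\ref{conj} for $p=\ell+r$. Consider an efficiently computable sequence of parameters with $m\to\infty$, with $q,n,N,k\le m^{O(1)}$, and with
\[
q\ge m^{1+\Omega(1)},\qquad k\ge n,\qquad N\le(mq)^r,\qquad\epsilon q^r\ge\ln m.
\]
Suppose that an $(\ell,m,q)$-design on $\Omega$ with $s$ pieces and density $\varrho$ can be generated in polynomial time with probability $1-o(1)$. Then no polynomial-time learner on $\Omega$ has excess error
\[
\alpha=(\ln m)^{-p-6}\sqrt{\frac{\epsilon\varrho\,m^\ell}{k\,q^r}}.
\]
\end{lemma}

\begin{proof}
We turn such a learner into a test for a clique of size $p\kappa$ on $v=pmq$ vertices, where $\kappa=\lfloor m/\ln m\rfloor$. Note that $p\kappa\le v^{1/2-\Omega(1)}$. We describe the reduction with real numbers. Only the signs of the final Gaussian variables are used, so polynomial precision changes the law of the output by $o(1)$.

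Divide the vertices into $p$ \emph{layers}, each made of $m$ \emph{groups} of $q$ vertices. Let $u_j\in\{0,1\}^{[m]\times[q]}$ be the indicator of the clique in layer $j$, with $u_j=0$ in the null case. In the planted case, the expected number of clique vertices that share a group with another is at most $p\kappa^2/m$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
\tfrac\kappa2\le\norm{u_j}_1\le2\kappa\text{ for all }j,\quad\text{and at most }\tfrac{\kappa}{\sqrt{\ln m}}\text{ clique vertices share a group.}
\end{equation}
Condition on such a clique, and let $\ucol=u_1\otimes\dots\otimes u_\ell$ and $\urow=u_{\ell+1}\otimes\dots\otimes u_p$. The hyperedges with one vertex in each layer form a binary matrix with $Q=(mq)^r$ rows and $(mq)^\ell$ columns. Its entries equal $1$ on the support of $\urow\ucol^\top$ and are independent fair bits elsewhere.

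\medskip\noindent\textbf{Step 1: Making the entries Gaussian.}
Let $\lambda=1/\ln m$. Let $P_1$ be $\calN(\lambda,1)$ conditioned on the event that its density is at most $3/2$ times that of $\calN(0,1)$. This event has probability $1-e^{-\Omega(\ln^2m)}$. Hence $P_0=2\calN(0,1)-P_1$ is a probability distribution, and both can be sampled by rejection. Replace every $1$ by a draw from $P_1$ and every $0$ by a draw from $P_0$. A fair bit becomes exactly $\calN(0,1)$. So up to total variation $o(1)$, we obtain a vector
\[
Y\sim\calN(\lambda\,\urow\otimes\ucol,\ I).
\]

\noindent\textbf{Step 2: Choosing the honest users.}
Index the rows by $\Z_Q$. Let $t=\lfloor\epsilon q^r/\ln m\rfloor\ge1$, draw $\xi_1,\dots,\xi_t\in\Z_Q$ independently and uniformly, and define a circulant matrix $A_0$ by
\[
(A_0x)_i=\frac tQ\sum_{i'\in\Z_Q}x_{i'}-\sum_{j=1}^tx_{i+\xi_j}.
\]
Its eigenvalue on constant vectors is $0$. Every other eigenvalue is a sum of $t$ independent, mean-zero complex numbers of modulus $1$. By Hoeffding's inequality and a union bound, $\norm{A_0}\le\sqrt t\ln m$ with probability $1-o(1)$. Let $A$ consist of the first $N$ rows of $A_0/(\sqrt t\ln m)$.

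Call row $i$ \emph{honest} if $\urow$ vanishes at all of $i+\xi_1,\dots,i+\xi_t$. All honest rows have the same value of $(A\urow)_i$. A row fails to be honest with probability at most $t(2\kappa)^r/Q\le2^r\epsilon/\ln m$. By Markov's inequality, all but $\epsilon N$ rows are honest with probability $1-o(1)$. Condition on shifts $\xi_j$ with these two properties, and on a valid design $\Psi$.

\medskip\noindent\textbf{Step 3: Moving to the domain.}
Let $J=\lceil(k/n)\ln^2m\rceil$, and let $\one_J$ be the all-ones column of length $J$. The matrix
\[
\calL=A\otimes\frac{\Psi}{\sqrt B\ln^2m}\otimes\frac{\one_J}{\sqrt J}
\]
has norm at most $1$. Add independent $\calN(0,I-\calL\calL^\top)$ noise to $\calL Y$. The result has identity covariance. For each row $i$ and each $a\in\Omega$, it contains $J$ independent draws from $\calN(\theta_if(a),1)$, where $f=\Psi\ucol$. For every honest row, $\theta_i$ equals
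\[
\theta=\frac{\sqrt t\,\norm{\urow}_1}{Q\sqrt{BJ}\,\ln^4m}=o(1).
\]

\noindent\textbf{Step 4: Drawing the batches.}
To form batch $i$, repeatedly pick a uniform $a\in\Omega$, and accept it if the next unused Gaussian for $(i,a)$ is positive. Stop after $k$ acceptances. If the Gaussians for some point run out, complete the batch arbitrarily.

Let $\bias(z)=2\Pr[\calN(z,1)>0]-1$. This function is odd and $1$-Lipschitz, and $\bias(z)\ge z/2$ on $[0,1]$. With an unlimited supply of Gaussians, the honest batches would consist of exactly independent samples from
\[
\mu=\tilde\mu/\norm{\tilde\mu}_1,\qquad\text{where}\quad\tilde\mu(a)=\frac{1+\bias(\theta f(a))}n.
\]
Since $\norm f_1\le B(2\kappa)^\ell\le2^\ell n$, each trial is accepted with probability at least $1/3$. So, except with probability $e^{-\Omega(k)}+ne^{-\Omega(J)}$, the first $6k$ trials contain $k$ acceptances and visit no point more than $J$ times. As $k\ge n\ge m$ and $J\ge\ln^2m$, we can take a union bound over the batches. Up to total variation $o(1)$, we have produced an $\epsilon$-corrupted set of $N$ batches from $\mu$. In the null case, $\mu$ is the uniform distribution $U$.

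\medskip\noindent\textbf{Step 5: The test.}
In the planted case, obtain $u_j^0$ from $u_j$ by deleting the vertices that share a group. Let $\ucol^0=u_1^0\otimes\dots\otimes u_\ell^0$ and $f_0=\Psi\ucol^0$. By \eqref{eq:typical},
\[
\norm{\ucol^0}_1\ge(\kappa/3)^\ell,\qquad\norm{\ucol-\ucol^0}_1=O(\kappa^\ell/\sqrt{\ln m}).
\]
Each $u_j^0$ is the graph of a partial map from $[m]$ to $[q]$. By (D1) and (D3), $f_0$ takes values in $\{0,\pm1\}$, and
\[
\mu_0=\frac{1+\bias(\theta f_0)}n=\frac{1+\bias(\theta)f_0}n
\]
is an $s$-piecewise constant distribution. Define the known quantity
\[
\zeta=\frac{\sqrt t\,\kappa^r}{Q\sqrt{BJ}\,\ln^4m}\cdot\frac{B\kappa^\ell}n=\Omega\left((\ln m)^{-p-5.5}\sqrt{\frac{\epsilon\varrho\,m^\ell}{k\,q^r}}\right).
\]
Then $\alpha=o(\zeta)$, and $\theta B\kappa^\ell/n$ is within a factor $2^r$ of $\zeta$. It follows that
\begin{align*}
\norm{\mu_0-U}_1&=\bias(\theta)\,B\norm{\ucol^0}_1/n\ge3^{-p-1}\zeta,\\
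\norm{\mu-\mu_0}_1&\le2\norm{\tilde\mu-\mu_0}_1\le2\theta B\norm{\ucol-\ucol^0}_1/n\le\eta,
\end{align*}
for a known $\eta=O(\zeta/\sqrt{\ln m})$.

Run the learner with this $\eta$. In both cases $\mu$ is $(\eta,s)$-piecewise constant, so $\norm{\hat\mu-\mu}_1\le C\eta+\alpha=o(\zeta)$ with probability at least $0.9-o(1)$. Declare ``planted'' if $\norm{\hat\mu-U}_1\ge3^{-p-2}\zeta$. The two error probabilities sum to at most $0.2+o(1)$, contradicting the conjecture.

For the partite version, take $\kappa=m$ and let the groups be the parts. Then $u_j^0=u_j$, so $\mu=\mu_0$ and we may take $\eta=0$.
\end{proof}

\subsection{A Design of Non-Crossing Lines}\label{sec:lines}

Let $\ell$ be fixed and $2m\le q\le m^{O(1)}$. Put $W=q^\ell$, $H=16mW$, and $\Omega=[W]\times[H]$. For each $z\in[W]$, independently draw a uniform slope $\sigma_z\in[\frac zW,\frac{z+1}W)$ and a uniform offset $o_z\in[0,1)$. To the index $(\bi,\bc)$ we attach the line
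\[
\Lambda_{\bi,\bc}(x)=b(\bi)+\sigma_{z(\bc)}x+o_{z(\bc)},\qquad\text{where}\quad b(\bi)=8\sum_{j=1}^\ell i_jq^{\ell-j+1},\quad z(\bc)=\sum_{j=1}^\ell c_jq^{\ell-j}.
\]
Writing $\Lambda=\Lambda_{\bi,\bc}$, define
\[
\psi_{\bi,\bc}(x,y)=\begin{cases}+1&\text{if }\Lambda(x)-1<y\le\Lambda(x),\\-1&\text{if }\Lambda(x)<y\le\Lambda(x)+1,\\0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:norm}
With probability $1-o(1)$, this matrix satisfies $\norm\Psi^2=O(W\log n)$.
\end{lemma}

We defer the proof to Appendix~\ref{app:norm}.

\begin{lemma}\label{lem:planar}
With probability $1-o(1)$, $\Psi$ is an $(\ell,m,q)$-design with $3m^\ell+1$ pieces and density $(m/q)^\ell/(8m)$.
\end{lemma}
\begin{proof}
We have $0\le b(\bi)\le16(m-1)W$, so $0\le\Lambda(x)<H-1$ for $x\in[W]$. Each $\psi_{\bi,\bc}$ therefore has one $+1$ and one $-1$ for each $x$. This gives (D1) with $B=2W$, and the stated density. Lemma~\ref{lem:norm} gives (D2).

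For (D3), suppose $\bi$ and $\bi'$ first differ in position $j$, with $i_j<i'_j$. Then
\[
b(\bi')-b(\bi)\ge8q^{\ell-j+1}\Big(1-\frac{m-1}{q-1}\Big)\ge4q^{\ell-j+1}.
\]
The vectors $\bc(\bi)$ and $\bc(\bi')$ agree in their first $j-1$ positions, so the two slopes differ by at most $q^{\ell-j+1}/W$. Thus for all $x\in[W]$,
\[
\Lambda_{\bi',\bc(\bi')}(x)-\Lambda_{\bi,\bc(\bi)}(x)\ge3q^{\ell-j+1}-1\ge2.
\]
The strips $\{\Lambda-1<y\le\Lambda+1\}$ are therefore disjoint and stacked in lexicographic order of $\bi$. The two halves of each strip, together with the regions between and outside the strips, form at most $3m^\ell+1$ cells. Each is cut out by at most two halfplanes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $\ell>\max\{(3+\beta)/\gamma,\ 3/(\beta''-2)\}$, and put
\[
r=\lceil\beta\ell/2\rceil,\qquad q=\lceil m^{1+1/\ell}\rceil,\qquad s=3m^\ell+1.
\]
The design of Lemma~\ref{lem:planar} has $\varrho=\Theta(m^{-2})$ and $n=\Theta(m^{2\ell+3})=\Theta(s^{2+3/\ell})$. So for large $m$ we have $n\le s^{2+\gamma}$ and $n\le k$. Also $(mq)^r\ge m^{\beta\ell+\beta/2}\ge N$, and $\epsilon q^r\ge\epsilon m^{\beta\ell/2}\ge\ln m$ because $\beta'<\beta/2$. Hence Lemma~\ref{lem:reduction} applies. Since $q^r=O(\sqrt N\,m^{\beta/2+2})$, it rules out an excess error of size
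\[
\Omega\left((\ln m)^{-p-6}\,m^{-2-\beta/4}\sqrt{\frac{\epsilon s}{k\sqrt N}}\right).
\]
For large $m$ this exceeds the error in the theorem, as $s^{-\gamma}\le m^{-3-\beta}$.
\end{proof}

\subsection{A Design for Ordinary Planted Clique}

\begin{proof}[Proof of Theorem~\ref{thm:pc}]
Choose $\gamma\in(0,1/4)$ with $c(1+1/D)+2c'\gamma<2-\gamma$. For a large prime $P$, let $q=P^D-1$ and $m=\lfloor q^{1-\gamma}\rfloor$. Let $\Omega=[mP]\times[P]^{D-1}$, viewed as a row of $m$ cubes of side $P$. Identify $[q]$ with the nonzero vectors $\xi\in[P]^D$.

Let $\chi:\Z\to\{0,\pm1\}$ be the odd function of period $P$ that equals $1$ on $\{1,\dots,(P-1)/2\}$. Define $\psi_{i,\xi}(x)=\chi(\ip{\xi,x})$ on the $i$-th cube, and $0$ elsewhere. We check that this is a $(1,m,q)$-design with $s=4DPm$ pieces.

On a cube, $\ip{\xi,x}$ is equidistributed modulo $P$. So (D1) holds with $B=(P-1)P^{D-1}$, and $\varrho=1-1/P$. For (D2), write $\chi(z)=\sum_{j=1}^{P-1}\hat\chi_je^{2\pi\mathrm ijz/P}$. Summing geometric series gives $|\hat\chi_j|\le1/\min(j,P-j)$. For each fixed $j$, the functions $e^{2\pi\mathrm ij\ip{\xi,x}/P}$ on a cube are orthogonal and have norm $P^{D/2}$. Hence $\norm\Psi\le P^{D/2}\sum_j|\hat\chi_j|=O(\sqrt B\log P)$. For (D3), the values of $\ip{\xi,x}$ on a cube meet at most $DP+1$ periods of $\chi$, and each period has three runs. So a cube splits into at most $4DP$ cells, each cut out by four halfspaces.

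Apply Lemma~\ref{lem:reduction} with $\ell=r=1$, $k=n$, and $\epsilon=q^{-2\gamma}$. Clearly $\epsilon q\ge\ln m$. As $s=O(q^{1+1/D})$, our choice of $\gamma$ gives $N\le mq$ for large $P$. The lemma rules out an excess error of size $\Omega((\ln m)^{-8}q^{\gamma/2}\epsilon/\sqrt k)$, which exceeds every constant multiple of $\epsilon\sqrt{\log(1/\epsilon)/k}$.
\end{proof}

\appendix

\section{Concentration}\label{app:conc}

Here we prove Lemma~\ref{lem:conc}. Fix $h\in\calH$, and index the honest batches in the order in which they were generated. For $i\in G$, let $Z_i=\sqrt k(X_i-\mu_i)$. These vectors are independent, and $\norm{Y_i-Z_i}_1\le\bar\omega$. Put
\[
A(\Sigma)=\avg\norm{Z_i}_\Sigma^2,\qquad\bar b(\Sigma)=\E A(\Sigma)=\avg b_{\mu_i}(\Sigma).
\]
On $\calK_h$, Fact~\ref{fact:K} gives $0\le\bar b\le1$ and $|\bar b-b_\mu|\le3\bar\omega$. Throughout, $|G|=\Theta(N)$ and $t=10L$.

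\subsection{Technical Ingredients}

We first bound two expectations. These are the only source of the factor $s^2$.

\begin{lemma}\label{lem:exp1}
The variable $V=\sup_{\Sigma\in\calK_h}|A(\Sigma)-\bar b(\Sigma)|$ satisfies $\E V=O(\tau_2)$.
\end{lemma}
\begin{proof}
By symmetrization, $\E V\le2\,\E\sup_\Sigma|\avg\sigma_i\norm{Z_i}_\Sigma^2|$, where the $\sigma_i$ are independent uniform signs. Write $Z_{ig}=\ip{Z_i,\phi_g}$. Apply Fact~\ref{fact:chernoff} to the counts $k\ip{X_i,\phi_g}$, and Hoeffding's inequality to the signs. Except with probability $2(NM+M^2)e^{-t}$, for all $i,g,g'$,
\[
Z_{ig}^2\le2t\ip{X_i+\mu_i,\phi_g},\qquad\Big(\sum_{i\in G}\sigma_iZ_{ig}Z_{ig'}\Big)^2\le2t\sum_{i\in G}Z_{ig}^2Z_{ig'}^2.
\]
On this event, Cauchy--Schwarz and $\sum x_{gg'}\le s^2$ show that every $\Sigma\in\calK_h$ satisfies
\begin{align*}
\Big(\sum_{i\in G}\sigma_i\norm{Z_i}^2_\Sigma\Big)^2
&\le s^2\sum_{g,g'}x_{gg'}\Big(\sum_{i\in G}\sigma_iZ_{ig}Z_{ig'}\Big)^2\\
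&\le8s^2t^3\sum_{i\in G}\sum_{g,g'}x_{gg'}\ip{X_i+\mu_i,\phi_g}\ip{X_i+\mu_i,\phi_{g'}}\\
&=8s^2t^3\sum_{i\in G}\norm{X_i+\mu_i}_\Sigma^2\ \le\ 32s^2t^3N.
\end{align*}
The supremum is always at most $4k$, so the complementary event contributes $O(1/N)$ to its expectation.
\end{proof}

Let $\mathcal Z$ be the set of vectors $z\le\one$ of the form $\sum_{g,g'}x_{gg'}(\phi_g\circ\phi_{g'})$ with $x\ge0$ and $\sum x_{gg'}\le s^2$, where $\circ$ is the entrywise product. Since $\phi_g=\phi_g\circ\phi_g$, this set contains the diagonal and every column of every $\Sigma\in\calK_h$. Let $\bar\mu=\avg\mu_i$.

\begin{lemma}\label{lem:exp2}
The variable $V'=\sup_{z\in\mathcal Z}|\ip{\bar X_G-\bar\mu,z}|$ satisfies $\E V'=O(\tau_2)$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:chernoff} to the number of honest samples in the support of each $\phi_g\circ\phi_{g'}$, and then use Cauchy--Schwarz as above. Except with probability $2M^2e^{-t}$, every $z\in\mathcal Z$ satisfies
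\[
\ip{\bar X_G-\bar\mu,z}^2\le s^2\cdot\frac{2t}{|G|k}\ip{\bar X_G+\bar\mu,z}\le\frac{4s^2t}{|G|k}.
\]
As $V'\le1$ always, the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}

\begin{proof}
Let $u=\ln(12\,TM^{RT}/\delta)=O(sL^3)$, so that $\sqrt{u/|G|}=O(\tau_1)$. We show that Conditions (I) and (II) each fail with probability at most $e^{-u}$, and that Condition (III) fails with probability at most $4e^{-u}$ for each $f\in\calF_h$. A union bound over $h$ and $f$ then gives the lemma.

\medskip\noindent\textbf{Condition (I).}
Changing one of the $|G|k$ honest samples changes $V'$ by at most $1/(|G|k)$. By McDiarmid's inequality and Lemma~\ref{lem:exp2}, $V'=O(\tau_2)$ with probability at least $1-e^{-u}$. By \eqref{eq:bdiff}, $|b_{\bar X_G}-b_{\bar\mu}|\le3V'$ on $\calK_h$. Also $|b_{\bar\mu}-b_\mu|\le3\bar\omega$.

\medskip\noindent\textbf{Condition (II).}
We pass to square roots, which concentrate better than $V$ itself. Let
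\[
F=\max_{\Sigma\in\calK_h}\Big\{\sqrt{1+A(\Sigma)}-\sqrt{1+\bar b(\Sigma)}\Big\}.
\]
Then $0\le F\le\min(V,\sqrt V)$. By Lemma~\ref{lem:exp1}, both $\E F$ and $(\E F)^2$ are $O(\tau_2)$.

Let $\Sigma$ attain the maximum, and let $r_i=\norm{Z_i}_\Sigma$. Replacing one sample of batch $i$ changes $r_i$ by at most $2/\sqrt k$. The function $\sqrt{1+\avg r_i^2}$ is convex in $r_i$, so this replacement decreases $F$ by at most
\[
\frac2{\sqrt k}\cdot\frac{r_i}{|G|\sqrt{1+A(\Sigma)}}.
\]
Over all $|G|k$ samples, the squares of these quantities sum to at most $4/|G|$. By Fact~\ref{fact:onesided}, $F\le\E F+O(\tau_1)$ with probability at least $1-e^{-u}$. On this event, every $\Sigma\in\calK_h$ satisfies
\[
A(\Sigma)-\bar b(\Sigma)\le3F+F^2=O(\tau_2+\tau_1^2).
\]
In particular $\sqrt{A(\Sigma)}\le1+O(\sqrt\Xi)$. By the triangle inequality,
\[
\avg\norm{Y_i}_\Sigma^2\le\big(\sqrt{A(\Sigma)}+\bar\omega\big)^2\le A(\Sigma)+O(\Xi)\le b_\mu(\Sigma)+O(\Xi).
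\]

\noindent\textbf{Condition (III).}
Fix $f\in\calF_h$ and let $z_i=\ip{Z_i,f}$, so that $|y_i-z_i|\le\bar\omega$. As $0\le f\le\one$, Hoeffding's inequality gives $|\avg z_i|=O(\tau_1)$ with probability at least $1-2e^{-u}$. This is the first bound.

Hoeffding's inequality also gives $\Pr[|z_i|>x]\le2e^{-2x^2}$. Hence $\E e^{z_i^2}\le3$ and $\E z_i^4\le6$. By Fact~\ref{fact:lowertail}, $\avg z_i^2\ge\bar b(ff^\top)-O(\tau_1)$ with probability at least $1-e^{-u}$. The second bound follows, because
\[
\avg y_i^2\ge\Big(\sqrt{\avg z_i^2}-\bar\omega\Big)_+^2\ge\min(\avg z_i^2,1)-2\bar\omega.
\]

The third bound is trivial if $\epsilon=0$. Otherwise $\E\exp((z_i^2-\ln\frac1\epsilon)_+)\le1+3\epsilon$. By Markov's inequality, $\sum_{i\in G}(z_i^2-\ln\frac1\epsilon)_+\le3\epsilon N+u$ with probability at least $1-e^{-u}$. On this event, all admissible $v$ satisfy
\[
\sum_{i\in G}v_iz_i^2\le4\epsilon N\ln\frac1\epsilon+3\epsilon N+u=O(N\Xi),
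\]
and we conclude using $y_i^2\le2z_i^2+2\bar\omega^2$.
\end{proof}

\section{Near-Orthogonality of the Lines From Section~\ref{sec:lines}}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Identify $\Omega$ with $[W]\times\Z_H$. For $z\in[W]$ and $b\in\Z_H$, let $v_{z,b}$ be the indicator of the digital line
\[
\{(x,\ b+\lfloor\sigma_zx+o_z\rfloor):x\in[W]\}.
\]
Let $\nabla$ be the operator $(\nabla f)(x,y)=f(x,y)-f(x,y-1)$. Then $\psi_{\bi,\bc}=\nabla v_{z(\bc),b(\bi)}$, and distinct indices $(\bi,\bc)$ give distinct pairs $(z,b)$. Therefore
\[
\Psi\Psi^\top\preceq S=\sum_{z\in[W]}\nabla\Pi_z\nabla^\top,\qquad\text{where}\quad\Pi_z=\sum_{b\in\Z_H}v_{z,b}v_{z,b}^\top.
\]
The summands of $S$ are independent and psd. For fixed $z$ the digital lines are disjoint, so $\norm{\Pi_z}=W$ and each summand has norm at most $4W$. By Fact~\ref{fact:matrix}, it suffices to show that $\norm{\E S}=O(W\log W)$.

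For uniform $z$, the pair $(\sigma_z,o_z)$ is a uniform point $(\sigma,o)$ of $[0,1)^2$. So the entry of $\E\sum_z\Pi_z$ at $((x,y),(x',y'))$ is $W\cdot K_{x,x'}(y-y')$, where $K_{x,x'}$ is the law modulo $H$ of
\[
\lfloor\sigma x+o\rfloor-\lfloor\sigma x'+o\rfloor.
\]
The corresponding entry of $\E S$ is $-W$ times the second difference of $K_{x,x'}$ at $y-y'$.

If $x=x'$, the law is a point mass, and its second difference has $L_1$ norm $4$. Suppose $\Delta=x-x'>0$; the other sign is symmetric. The fractional part $o'$ of $\sigma x'+o$ is uniform and independent of $\sigma$, and the variable above equals $\lfloor\sigma\Delta+o'\rfloor$. It takes each of the values $0$ and $\Delta$ with probability $1/(2\Delta)$, and each value in between with probability $1/\Delta$. The first difference of this law has $L_1$ norm at most $2/\Delta$, so the second difference has $L_1$ norm at most $4/\Delta$.

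Every row of the symmetric matrix $\E S$ thus has absolute sum at most
\[
W\Big(4+2\sum_{\Delta=1}^{W-1}\frac4\Delta\Big)=O(W\log W),
\]
and this bounds its operator norm.
\end{proof}

\end{document}
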